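# Optimal Feature Selection for (Multitask) Gradient Boosted Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient boosted trees that must be served quickly are trained to use few features, often shared among many tasks. We determine how few features a polynomial-time method can guarantee when the features are arbitrarily dependent. Suppose that $s$ of the $d$ features suffice for all tasks, using ensembles of depth-$D$ trees with total norm $V$. Suppose also that we tolerate an excess loss of $\epsilon$, and put $\kappa=V^2/\epsilon$. We give a boosting algorithm that uses $O(\kappa)$ features per task and $O(s^D\kappa)$ features in total to serve 99% of the tasks. For additive models it scans all the features only $O(s\log d)$ times in expectation, however many tasks and trees there are.

Our main results show that these feature counts are optimal. Under the quasi-polynomial planted clique hypothesis, a single task requires $\Omega(\kappa)$ features for every $\kappa=d^{o(1)}$, even when the label is an exact linear function of $\log^3 d$ features. Under the same hypothesis, many tasks require $s^{D-\zeta}\kappa$ features for every $\zeta>0$. For additive models, $\Omega(s\kappa)$ features are required unless $\mathrm{NP}=\mathrm{RP}$.

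## 1 Introduction

Gradient boosted decision trees (Friedman, 2001) are a standard model for ranking and classification. Every feature in a deployed model must be computed for every query, so the number of features largely determines latency. When several models are served together, the cost depends on the union of their features.

Xu et al. (2014) select features during training by charging a penalty the first time a feature is used. Han et al. (2020) extend this rule to many tasks, and use group testing to avoid scanning all $d$ features at each split. Their guarantee concerns one split in a monotone additive model with independent features. It does not bound the number of features in the final model. This leaves a basic question open: *if $s$ features suffice, how many does an efficient algorithm need?*

We answer this question without assumptions on the distribution of the data. Let $\kappa=V^2/\epsilon$, where $V$ bounds the total norm of the trees in an ensemble and $\epsilon$ is the tolerated excess loss. Under the hardness assumptions of Section 4, the answer is

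$$
\Theta(\kappa)\ \text{ for one task},\qquad \Theta(s\kappa)\ \text{ for many additive models},\qquad s^{D\pm o(1)}\kappa\ \text{ for many models of depth } D .
$$

The first bound says that boosting is an optimal feature selector. Boosting uses $O(\kappa)$ features whether or not a much smaller set exists. We show that no efficient algorithm can take advantage of the smaller set. In particular, none can guarantee $\mathrm{poly}(s,\log d)$ features, even for noiseless linear regression. The last bound says that interactions make sharing hard. There can be nearly $s^D$ tasks that share $s$ features, for which an efficient algorithm can do little better than train them separately.

A second contribution is an algorithm that attains all three bounds and rarely looks at all the features. For $T$ additive models, the number of features it evaluates grows with $d+T$, whereas exhaustive search grows with $dT$.

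**Prior Work:** The $O(\kappa)$ bound for one task follows from the analysis of Frank and Wolfe (1956). Shalev-Shwartz et al. (2010) show that it is tight on instances where no sparser predictor exists. Finding a sparse predictor when one does exist is NP-hard (Natarajan, 1995). It remains hard to within a factor $2^{\log^{1-\zeta}d}$ unless NP has randomized quasi-polynomial algorithms (Amaldi and Kann, 1998; Foster et al., 2015). In those reductions $s$ is itself polynomial in $d$, so they do not rule out an algorithm that always finds $s^2$ features. Other lower bounds concern estimators with at most $s$ features (Zhang et al., 2014), or constant factors for related problems with small $s$ (Manurangsi, 2020).

For many tasks, the closest work is the simultaneous boosting of Bairaktari et al. (2023). It finds a shared feature set for halfspaces with a margin, of size independent of the number of tasks. Each of its rounds examines every feature of every task, and each task may use the whole shared set. Sampling and screening methods (Lu and Mazumder, 2020; Tiwari et al., 2022; Song, 2026; Kuok et al., 2026) reduce the cost of split search.

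Our algorithm combines Frank–Wolfe steps with the reweighting method of Clarkson (1995) and Brönnimann and Goodrich (1995). Our lower bounds borrow four ideas:

- the randomized graph product (Berman and Schnitger, 1992), which Manurangsi et al. (2021) applied to planted clique;
- hiding a short dependency in a small dense subgraph (Applebaum et al., 2010);
- agreement constraints between random subsets (Dinur and Manurangsi, 2018);
- cancellation along the edges of a Label Cover instance (Arora et al., 1997).

Section 2 defines the problem. Section 3 gives the algorithm, Section 4 gives the lower bounds, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Problem Setup and Fixed Penalties

There are $T$ tasks over the same $d$ real features. Each task has its own dataset of at most $n$ rows. Within a task, $\langle f,g\rangle$ is the average of $fg$ over the rows, and $\|f\|^2=\langle f,f\rangle$. Task $t$ has a convex loss $L_t$ that satisfies

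$$
L_t(F')\le L_t(F)+\langle\nabla L_t(F),F'-F\rangle+\tfrac12\|F'-F\|^2. \tag{1}
$$

Examples are half the mean squared error and the logistic loss.

Fix a constant $D\ge1$. For a set $J$ of at most $D$ features, a *tree on $J$* is a regression tree of depth at most $D$ that splits only on $J$. For $\Omega\subseteq[d]$, let $\mathcal F_t(\Omega)$ be the set of finite sums $\sum_i h_i$ of trees on subsets of $\Omega$ with $\sum_i\|h_i\|\le V$. The case $D=1$ gives additive models. An arbitrary tree $h$ of depth $D$ is a sum of trees of this kind, one per leaf, with total norm at most $2^{D/2}\|h\|$. Limiting each tree to $D$ features therefore changes only constants.

Each task has a target loss $\tau_t$.

- A set $S$ is **feasible** if every task has some $F\in\mathcal F_t(S)$ with $L_t(F)\le\tau_t$.
- A set $\Omega$ **serves** task $t$ if some $F\in\mathcal F_t(\Omega)$ has $L_t(F)\le\tau_t+\epsilon$.

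We are promised that a feasible set of size $s\ge D$ exists. The goal is a small set that serves all or most of the tasks. Throughout, $\kappa=V^2/\epsilon$.

**Fixed Penalties:** The multitask rule of Han et al. (2020) charges one penalty for a feature that no task has used, and another for a feature that the current task has not used. With exhaustive split search, it can select $T$ features when one suffices.

To see this, give task $t$ three rows with labels $y=(0,1,0)$. Let feature $0$ take the values $(0,1,2)$, let feature $t$ equal $y$, and let all other features be constant. Feature $0$ fits every task exactly with $V=2$. However, one split on feature $t$ leaves no error, while one split on feature $0$ does leave error and is never cheaper. So every task selects its own feature.

## 3 Scalable Multitask Boosting

### 3.1 Shared Groups and Reweighting

Call a set of $D$ features a *block*. There are $P=\binom dD$ blocks, and $p=\binom sD$ of them lie inside a feasible set of size $s$. For additive models, blocks are single features.

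Suppose task $t$ holds a model $F$ with residual $r=-\nabla L_t(F)$. A block $J$ is **useful** if some tree $h$ on $J$ with $\|h\|\le V$ satisfies

$$
\langle r,h-F\rangle\ge L_t(F)-\tau_t. \tag{2}
$$

To *evaluate* a block, we fit the least squares tree on $J$ to $r$, rescale it to norm $V$ if it is nonzero, and check (2). For $D=1$ this is the usual split search on one feature. In general it takes time $n^{O(D)}$.

Every feasible set contains a useful block. The useful blocks thus form a pool whose group test is known to be positive, and the algorithm learns sampling weights from such pools. In round $k$, every task looks at the same random group $G_k$, which keeps the union of the selected features small.

**Algorithm 1: Boosting with shared groups**

*Input:* the tasks, their targets, $V$, $\epsilon$, $s$ and $\delta\in(0,1)$. Set $R=\lceil8\kappa\rceil+1$ and $K=8R+16\lceil\ln(4/\delta)\rceil$.

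1. Give every block weight 1. Let $W$ denote the current total weight.
2. Draw groups $G_1,\dots,G_K$. Each consists of $2p$ blocks sampled independently in proportion to their weights.
3. For each task, start from $F=0$ and run rounds $k=1,\dots,K$, stopping once $x=L_t(F)-\tau_t$ is at most $\epsilon$. In round $k$, evaluate the blocks of $G_k$. If one is useful, with tree $h$, set $F\leftarrow(1-\eta)F+\eta h$, where $\eta=\min\{1,x/(4V^2)\}$.
4. A task *fails* if it ends with $x>\epsilon$. If at most $\delta T$ tasks fail, output the models.
5. Otherwise, pick a failed task and a round uniformly at random. Evaluate all $P$ blocks at the model held at the start of that round. If the useful blocks have total weight below $W/(2p)$, double their weights. Return to step 2.

We call one execution of steps 2–5 a *pass*, and the evaluation in step 5 a *full scan*.

### 3.2 Theoretical Guarantees

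**Theorem 3.1.** *Suppose a feasible set of size $s$ exists. Then Algorithm 1 outputs models with the following properties.*

1. *At least $(1-\delta)T$ tasks have loss at most $\tau_t+\epsilon$.*
2. *Each model uses at most $DR$ features, and all models together use at most*
$$2DpK=O\big(s^D(\kappa+\log(2/\delta))\big).$$
3. *The expected number of passes is at most $8+48\,p\ln(P/p)$. Each pass makes at most $2pKT$ evaluations and at most one full scan.*

The proof is in Appendix A. Taking $\delta=1/(2T)$ serves every task. For additive models, the expected total number of evaluations is

$$
O\big(s\log(2d/s)\,(d+sKT)\big),
$$

compared with $dT$ in each round of exhaustive boosting.

## 4 Matching Lower Bounds

An algorithm is *efficient* if it runs in randomized time polynomial in $n$, $d$ and $T$, and succeeds with probability at least $3/4$ whenever the promise holds. All hard instances use squared loss and labels in $\{\pm1\}$. We write $c=10^{-7}$ and assume $\kappa\ge10^4$, without trying to optimize constants. When $\kappa$ is a function of $d$, we assume it is computable in time polynomial in $d$.

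Our first two bounds use the following assumption, which states that the known quasi-polynomial algorithm for planted clique is optimal.

**Planted clique hypothesis** (the "strongish" form of Manurangsi et al., 2021). *There is an $\alpha\in(0,1/2)$ for which no randomized $N^{o(\log N)}$-time algorithm does both of the following: accept $G(N,1/2)$ with probability at most $1/3$, and accept $G(N,1/2)$ with a planted clique of size $\lceil N^\alpha\rceil$ with probability at least $2/3$.*

**Theorem 4.1 (one task).** *Assume the planted clique hypothesis, and let $\kappa=\kappa(d)=d^{o(1)}$. For $T=1$, no efficient algorithm finds $c\kappa$ features that serve the task. This holds even when $s\le\log^3d$ and the label is an exact linear function of the feasible features.*

The rows of these instances are i.i.d., and the proof gives more. It is hard to find $c\kappa$ features from which *any* predictor classifies fresh rows with accuracy above 55%.

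**Theorem 4.2 (many tasks, any depth).** *Assume the planted clique hypothesis. Fix $D\ge1$ and $\zeta\in(0,1)$, and let $\kappa=\kappa(d)\le2^{\sqrt{\log d}}$. No efficient algorithm finds $s^{D-\zeta}\kappa$ features that serve half of the tasks. This holds even when $s$ is polylogarithmic in $d$ and $T\le s^D$.*

For additive models, a worst-case assumption gives a bound that is tight up to a constant.

**Theorem 4.3 (many additive tasks).** *Let $D=1$ and fix any constant $\kappa$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm finds $c\,s\kappa$ features that serve half of the tasks.*

| Setting | Algorithm 1 | Lower bound | Assumption |
|---|---|---|---|
| One task | $O(\kappa)$ | $\Omega(\kappa)$ | planted clique |
| Most tasks, $D=1$ | $O(s\kappa)$ | $\Omega(s\kappa)$ | $\mathrm{NP}\ne\mathrm{RP}$ |
| Most tasks, depth $D$ | $O(s^D\kappa)$ | $s^{D-\zeta}\kappa$ | planted clique |

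*Table 1: Number of selected features.*

For $D=1$, the additional $s\log T$ features used to serve every task are also necessary. Given a set cover instance, make a two-row task with labels $\pm1$ for each element. Let the feature of a set equal the label if the set contains the element, and be zero otherwise. The feature sets that serve all tasks are exactly the covers. Finding a cover of size $(1-\zeta)s\ln T$ is NP-hard (Dinur and Steurer, 2014).

**Proof Sketch.** We first turn the planted clique instance into a graph $H$ with a much larger gap. Either $H$ has a large clique, or all its small subgraphs are very sparse.

For Theorem 4.1, each vertex of $H$ holds a short Gaussian vector. Each edge gives a feature, equal to a weak signal $\gamma Y$ plus a random projection of the vectors at its endpoints. A clique has more edges than noise coordinates, so some combination of its features cancels the noise exactly. On a sparse subgraph with $j$ edges, flipping the label has the same effect as moving the noise by $O(\gamma\sqrt j)$. Any informative set of fewer than about $\gamma^{-2}\asymp\kappa$ features therefore exposes a dense subgraph.

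For Theorem 4.2, we split each edge feature into $D$ factors indexed by small cliques of $H$. The product reveals the edge feature only when the cliques agree. In a sparse subgraph, every agreeing tuple can be charged to one of its cliques so that no clique is charged by many tasks. Almost no sharing is then possible.

Theorem 4.3 uses the same weak signal, with noise that cancels along the satisfied edges of a Label Cover instance. Appendix B has the details.

## 5 Conclusions

We determined how many features an efficient method needs for boosted trees. The bounds are tight up to constants for one task and for additive multitask models, and up to an arbitrarily small power of $s$ for deeper trees. Boosting with shared random groups attains them, while fixed penalties do not.

The lower bounds are conditional and use strongly dependent features, so better guarantees remain possible under distributional assumptions. For $D\ge2$, a full scan takes $\binom dD$ evaluations, and Theorem 4.2 applies only to output models of depth $D$. We have not evaluated the algorithm empirically.

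# Appendix

## A Proof of Theorem 3.1

Fix a feasible set $S$ of size $s$. Every model in the algorithm is a convex combination of trees of norm at most $V$, so its total norm is at most $V$.

**Some block of $S$ is always useful.** Take $F^*\in\mathcal F_t(S)$ with $L_t(F^*)\le\tau_t$. By convexity,

$$\langle r,F^*-F\rangle\ge L_t(F)-L_t(F^*)\ge L_t(F)-\tau_t.$$

Since $F^*$ is a convex combination of trees of norm at most $V$ on blocks of $S$, one of those trees satisfies (2).

**A task needs at most $R$ updates.** By (1), (2) and $\|h-F\|\le2V$, an update changes the excess $x$ to at most $x-\eta x+2\eta^2V^2$. If $x\ge4V^2$, this is at most $2V^2$. Otherwise it is at most $x-x^2/(8V^2)$.

Every update after the first therefore raises $1/x$ by at least $1/(8V^2)$, as long as $x$ stays positive. After $R$ updates, $x\le\epsilon$. The groups contain at most $2pK$ blocks in total, so part 2 follows. Part 1 is the stopping rule.

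**There are few doublings.** Suppose $B$ doublings have occurred. Each multiplies $W$ by at most $1+1/(2p)$, so $W\le Pe^{B/(2p)}$. Each also doubles at least one of the $p$ blocks of $S$. By the AM–GM inequality, $W\ge p\,2^{B/p}$. Hence

$$B\le \frac{p\ln(P/p)}{\ln2-1/2}\le6p\ln(P/p).$$

**Each pass stops or doubles with probability at least $1/8$.** Condition on the weights at the start of the pass. Call a round of a task *heavy* if its useful blocks have total weight at least $W/(2p)$. The useful blocks of round $k$ are determined by $G_1,\dots,G_{k-1}$. Given those groups, a heavy round produces an update with probability at least $1-e^{-1}>1/2$.

Call a task *unlucky* if it fails and has at least $K/2$ heavy rounds. Its first $K/2$ heavy rounds then produce fewer than $R\le K/8$ updates. By stochastic domination and Hoeffding's inequality, this has probability at most $e^{-K/16}\le\delta/4$.

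By Markov's inequality, with probability at least $1/2$ there are at most $\delta T/2$ unlucky tasks. If the algorithm does not stop in that case, at least half of the failed tasks are not unlucky. Step 5 then picks a round that is not heavy with probability at least $1/4$, and a doubling follows.

The expected number of passes is therefore at most $8(1+6p\ln(P/p))$. ∎

## B Theoretical Analysis of the Lower Bounds

### B.1 Notation and Setup

The symbol $\log$ denotes the base-2 logarithm. The label $Y$ is uniform on $\{\pm1\}$, and the loss is $\frac12\|Y-F\|^2$. We set

$$\tau_t=\tfrac1{100},\qquad\epsilon=\tfrac1{16},\qquad\gamma=\frac{96}{\sqrt\kappa}\le1,\qquad V=\frac{24}{\gamma},$$

so that $V^2/\epsilon=\kappa$.

Each task is built from at most $d$ *base variables*

$$X_j=\gamma Y+z_j^\top g,\qquad\|z_j\|_2^2\le2,$$

where $g$ is a standard Gaussian vector independent of $Y$. Every feature will be zero, a random sign, or a base variable possibly multiplied by a random sign. Each dataset consists of $n=\lceil dT\kappa\rceil^{10}$ independent rows.

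We treat real numbers as exact. Rounding the features to $O(\log n)$ bits creates no new splits, and it turns our exact fits into fits with loss below $\tau_t$. The reductions therefore also work with finite precision.

A set $E$ of base variables is **blind** if $|E|\le\kappa$ and some vector $\theta$ satisfies

$$z_j^\top\theta=1\ \text{ for all }j\in E,\qquad\gamma\|\theta\|_2\le0.1 .$$

Put $\rho_E=Y-\mathbb E[Y\mid X_E]$, so that $|\rho_E|\le2$.

**Lemma B.1.** *If $E$ is blind, then no function of $X_E$ predicts $Y$ with accuracy above $0.55$, and $\mathbb E[\rho_EY]\ge0.9$.*

*Proof.* For $j\in E$ we have $X_j=z_j^\top(g+\gamma Y\theta)$. The total variation distance between the laws of $X_E$ given $Y=1$ and given $Y=-1$ is thus at most that between $\mathcal N(\gamma\theta,I)$ and $\mathcal N(-\gamma\theta,I)$. This is at most $\gamma\|\theta\|_2\le0.1$, which bounds the accuracy.

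The first distance equals $\mathbb E\,|\mathbb E[Y\mid X_E]|$. Hence $\mathbb E[\rho_EY]=1-\mathbb E\big[\mathbb E[Y\mid X_E]^2\big]\ge0.9$. ∎

A *cell on $\Omega$* is an intersection of at most $D$ threshold conditions on features in $\Omega$.

**Lemma B.2.** *With probability $1-o(1)$ as $d\to\infty$, the following hold in every task.*

(a) *On the sample, each feature is a sum of stumps on that feature with total norm at most 12.*

(b) *Let $\Omega$ be any feature set and $E$ any blind set. If $\mathbb E[\rho_E\mathbb 1_A]=0$ for every cell $A$ on $\Omega$, then $\Omega$ does not serve the task.*

*Proof.* (a) Every feature has fourth moment at most 25 and bounded eighth moment. By Chebyshev's inequality, all $dT$ empirical fourth moments are at most 81 with probability $1-o(1)$. Write

$$x=\int_0^\infty\big(\mathbb 1\{x>u\}-\mathbb 1\{x<-u\}\big)\,du.$$

On the sample this is a finite sum of stumps. By Markov's inequality, their total norm is at most $2\int_0^\infty\min\{1,9/u^2\}\,du=12$.

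(b) Each task has at most $(d+1)^\kappa$ blind sets. Cells cut out at most $(2d(n+1))^D$ subsets of any $n$ points. Put $\xi=n^{-1/3}$. Symmetrization, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, all the averages $\langle\rho_E,\mathbb 1_A\rangle$ and $\langle\rho_E,Y\rangle$ are within $\xi$ of their means.

For a cell $A$ on $\Omega$, the quantity $|\langle\rho_E,\mathbb 1_A\rangle|$ is then at most $\xi$. It is also at most $2\|\mathbb 1_A\|^2$. By Cauchy–Schwarz over the nonempty leaves $A$ of a tree $h$ that splits only on $\Omega$,

$$\langle\rho_E,h\rangle\le\|h\|\Big(\sum_A\frac{\langle\rho_E,\mathbb 1_A\rangle^2}{\|\mathbb 1_A\|^2}\Big)^{1/2}\le\|h\|\sqrt{2^{D+1}\xi}.$$

For large $d$, every $F\in\mathcal F_t(\Omega)$ therefore satisfies

$$2\|Y-F\|\ge\langle\rho_E,Y-F\rangle\ge0.9-\xi-V\sqrt{2^{D+1}\xi}\ge0.8.$$

Its loss is at least $0.08>\tau_t+\epsilon$. ∎

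### B.2 A Graph Whose Small Subgraphs Are Sparse

A graph is *$\Delta$-degenerate* if its vertices can be ordered so that each has at most $\Delta$ later neighbors. Equivalently, it has no subgraph of minimum degree above $\Delta$. This can be checked in polynomial time.

Let $\Gamma$ be the planted clique input on $N$ vertices, and let $1\le b\le\log N$ be an integer. Draw $M=\lceil N^{(1-\alpha/2)b}\rceil$ independent uniform tuples from $[N]^b$. Define a graph $H$ on $[M]$ by joining two indices when every entry of one tuple is equal or adjacent in $\Gamma$ to every entry of the other. Put

$$a=\lceil3\log N\rceil,\qquad\nu=\Big\lceil\frac{8a}{\alpha b}\Big\rceil,\qquad\Delta=\Big\lceil\frac{4\nu}{\alpha}\Big\rceil,\qquad m=N^{\alpha b/(8\nu)}.$$

Then $\Delta=\Theta((\log N)/b)$ and $\log m=\Theta(b^2)$.

In the planted case, call a vertex of $H$ *marked* if its tuple lies inside the planted clique. Marked vertices form a clique. Vertices are marked independently, and the expected number marked is at least $N^{\alpha b/2}$.

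For the other case we need the following variant of the soundness analysis of Manurangsi et al. (2021).

**Lemma B.3.** *If $\Gamma\sim G(N,1/2)$, then with probability $1-o(1)$, every set of at most $m$ vertices of $H$ induces a $\Delta$-degenerate graph.*

*Proof.* The probability that $\Gamma$ has two disjoint, completely joined sets of size $a$ is at most $N^{2a}2^{-a^2}\le N^{-a}$. Fix a graph $\Gamma$ with no such pair. Then, for any set of at least $a$ vertices, fewer than $2a$ vertices are equal or adjacent to all of its members.

For large $N$, the probability that some $\nu$ of the tuples lie inside one set of size $a$ is at most

$$N^a\big(M(a/N)^b\big)^\nu\le N^{a-\alpha b\nu/4}\le N^{-a}.$$

Outside this event, any $\nu$ tuples cover at least $a$ vertices of $\Gamma$.

Suppose $H$ has a subgraph on $v\le m$ vertices with minimum degree above $\Delta$. In a random ordering of this subgraph, a given vertex has fewer than $\nu$ earlier neighbors with probability at most $\nu/\Delta\le\alpha/4$. So in some ordering, at least $(1-\alpha/4)v$ vertices have $\nu$ earlier neighbors. Designate $\nu$ such neighbors of each of these vertices as its *parents*.

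There are at most $(2Mm^\nu)^v$ ways to specify the ordered vertices and their parents. Fix one, and reveal the tuples in order. If the parents of a vertex cover at least $a$ vertices of $\Gamma$, the vertex is adjacent to all of its parents with conditional probability at most $(2a/N)^b$.

The remaining failure probability is therefore at most

$$\sum_{v\ge1}\Big(2Mm^\nu(2a/N)^{b(1-\alpha/4)}\Big)^v\le\sum_{v\ge1}\Big(4\big(2aN^{-\alpha/8}\big)^b\Big)^v=o(1).\qquad∎$$

### B.3 From Edges to Base Variables

Put $\ell=\lceil128\Delta^2\ln M\rceil$, $k=200\ell+1$ and $s_1=\binom k2=100k\ell$. Give each vertex of $H$ its own $\ell$ coordinates of $g\in\mathbb R^{M\ell}$.

For each edge $e$ and endpoint $u$, draw $z_{e,u}$ independently and uniformly from $\{\pm\ell^{-1/2}\}^\ell$. Let $z_e$ equal $z_{e,u}$ on the coordinates of each endpoint $u$, and zero elsewhere. These vectors are drawn once and used in all rows. They define base variables $X_e=\gamma Y+z_e^\top g$.

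**Lemma B.4.**

(a) *With probability $1-o(1)$, every set $E$ of at most $c\kappa$ edges that forms a $\Delta$-degenerate graph is blind.*

(b) *Fix a $k$-clique of $H$ with edge set $E^*$. With probability at least $0.98$, we have $Y=\sum_{e\in E^*}\beta_eX_e$ for some $\beta$ with $\|\beta\|_1\le2/\gamma$.*

*Proof.* (a) By Hoeffding's inequality, with probability at least $1-2/M$ we have

$$|z_{e,u}^\top z_{e',u}|\le\frac1{4\Delta}$$

for all distinct edges $e,e'$ with a common endpoint $u$.

Order the vertices of $E$ as in the definition of degeneracy, and let each edge be *owned* by its earlier endpoint. Each vertex owns at most $\Delta$ edges. Let $\tilde z_e$ be the restriction of $z_e$ to the coordinates of its owner.

The matrix $C=(z_e^\top\tilde z_{e'})_{e,e'\in E}$ has unit diagonal. An off-diagonal entry is nonzero only if the owner of $e'$ is an endpoint of $e$. Each row therefore has at most $2\Delta$ such entries, with total absolute value at most $1/2$. It follows that $Cx=\mathbf 1$ has a solution with $\|x\|_\infty\le2$.

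Set $\theta=\sum_ex_e\tilde z_e$. Then $z_e^\top\theta=1$ for all $e\in E$, and

$$\|\theta\|_2^2\le4|E|\Big(1+\frac{\Delta}{4\Delta}\Big)=5|E|.$$

Finally, $\gamma^2\|\theta\|_2^2\le5c\cdot96^2<0.01$.

(b) Let $Z$ have columns $z_e$ for $e\in E^*$, and let $\Pi$ be the orthogonal projection onto its row space in $\mathbb R^{s_1}$. Its rank is at most $k\ell$.

Negating a column preserves the law of $Z$, so the off-diagonal entries of $\Pi$ have mean zero. Hence $\mathbb E\|\Pi\mathbf 1\|_2^2=\mathbb E\operatorname{tr}\Pi\le s_1/100$. With probability at least $0.98$, we have $\|\Pi\mathbf 1\|_2^2\le s_1/2$.

In that case $x=\mathbf 1-\Pi\mathbf 1$ satisfies

$$Zx=0,\qquad \mathbf 1^\top x=\|x\|_2^2\ge s_1/2,\qquad \|x\|_1\le s_1.$$

Take $\beta=x/(\gamma\mathbf 1^\top x)$. ∎

### B.4 Proof of Theorem 4.1

Use $d=\binom M2$ features, equal to $X_e$ for the edges of $H$ and to zero for the non-edges. Let $b$ be the least integer at least $\log N/\log\log N$ for which $\kappa(d)\le m$.

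For any fixed $\omega\in(0,1)$, the choice $b=\lceil\omega\log N\rceil$ gives $\log m=\Omega(\log^2N)$ and $\log\kappa(d)=o(\log^2N)$. Thus $b$ exists for large $N$, and $b=o(\log N)$. Moreover, $\Delta=O(\log\log N)$, so

$$s_1=O(\Delta^4\log^2M)\le\log^3d.$$

Suppose an efficient algorithm contradicts the theorem. Run it on this instance with $s=s_1$, and let $\Omega$ be its output. Accept if $|\Omega|\le c\kappa$ and the edges of $H$ in $\Omega$ form a graph that is not $\Delta$-degenerate. The total time is $N^{O(b)}=N^{o(\log N)}$.

*No planted clique.* A set of $c\kappa$ edges touches at most $m$ vertices. By Lemma B.3, we accept with probability $o(1)$.

*Planted clique.* With probability $1-o(1)$, there are $k$ marked vertices. By Lemmas B.4(b) and B.2(a), with probability $0.98-o(1)$ the edges between them fit $Y$ exactly with total norm at most $24/\gamma=V$. The promise then holds.

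Let $E$ be the set of edges in a successful output. If $E$ were $\Delta$-degenerate, it would be blind by Lemma B.4(a). Since $\rho_E$ is orthogonal to every function of $X_E$, Lemma B.2(b) would show that the task is not served. We therefore accept with probability at least $0.73-o(1)$, which contradicts the hypothesis.

Using Lemma B.1 in place of Lemma B.2(b) gives the statement about arbitrary predictors. ∎

### B.5 Proof of Theorem 4.2

**Parameters.** Take

$$b=\lceil\log^{2/3}N\rceil,\qquad q=2\lceil\log^{1/4}N\rceil,\qquad\chi=16\Delta,\qquad s_0=\lceil\log^{7D/\zeta}N\rceil.$$

Then $\chi=\Theta(\log^{1/3}N)$ and $\log m=\Theta(\log^{4/3}N)$. For large $N$ we also have $s_1\le\log^5N$ and $q\chi\le\log N$.

Color each vertex of $H$ by its index modulo $\chi$. Draw independent uniform sets $Q_1,\dots,Q_{s_0}$ of $q$ colors each. With probability $1-o(1)$, they have two properties:

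- **(i)** For every set of $q/2$ colors, at most $\chi$ of the $Q_i$ are disjoint from it.
- **(ii)** For every set of at most $\Delta$ colors, at most $\chi$ of the $Q_i$ have $q/2$ or more elements in it.

Indeed, for a fixed set and a fixed $i$, the two events have probabilities at most $e^{-q^2/(2\chi)}$ and $2^q16^{-q/2}$. Both are below $1/(8s_0)$ for large $N$. A union bound gives failure probability at most $2\cdot2^\chi\cdot8^{-\chi}$.

**Features and tasks.** An *$i$-clique* is a clique of $H$ with exactly one vertex of each color in $Q_i$ and no other vertices. An $i$-clique and a $j$-clique *agree* if they have the same vertex of each color in $Q_i\cap Q_j$.

There is one feature $(i,\lambda,e)$ for each $i\in[s_0]$, each $i$-clique $\lambda$, and each edge $e$ of $H$. Add zero features until $d=s_0M^{q+2}$. Then $\log d=O(\log^{23/12}N)$, so $d=N^{o(\log N)}$ and $\kappa\le N$.

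There is one task for each set $I\subseteq[s_0]$ of size $D$. To generate a row of task $I$, first draw $Y$ and the variables $X_e$ of Section B.3. Then draw an independent uniform sign $\sigma(e,\{i,j\},\pi)$ for every edge $e$, every pair $\{i,j\}\subseteq I$, and every choice $\pi$ of one vertex for each color in $Q_i\cap Q_j$.

For $i\in I$, define the *mask* of $(i,\lambda,e)$ as

$$\prod_{j\in I\setminus\{i\}}\sigma\big(e,\{i,j\},\lambda|_{Q_i\cap Q_j}\big).$$

If $i=\min I$, the feature equals its mask times $X_e$, and we call it a *carrier*. For other $i\in I$, the feature equals its mask. For $i\notin I$, it is zero.

A *matched tuple* for $(I,e)$ is a collection $\{(i,\lambda_i,e):i\in I\}$ whose cliques agree pairwise. Every sign in its masks occurs exactly twice, so the product of its features is $X_e$.

**A planted clique gives a feasible set.** With probability $1-o(1)$, there are at least $k$ marked vertices, and there is a marked vertex of every color. Fix one of each color, and let $\lambda_i$ consist of those with colors in $Q_i$. Let $E^*$ be the edge set of a marked $k$-clique. Put

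$$S=\{(i,\lambda_i,e):i\in[s_0],\ e\in E^*\},\qquad s=|S|=s_0s_1.$$

Then $s$ is polylogarithmic in $d$, and $T=\binom{s_0}{D}\le s^D$.

The set $S$ contains a matched tuple for every task and every $e\in E^*$. Expand the carrier of this tuple into stumps by Lemma B.2(a), and multiply each stump by the other $D-1$ features. These features are signs, so each product is a tree on the tuple with the same norm as the stump. By Lemma B.4(b), $S$ is feasible with probability $0.98-o(1)$.

**A sparse subgraph permits little sharing.** Let $|\Omega|\le s^{D-\zeta}\kappa$. Let $H_\Omega$ be the subgraph of $H$ induced by all vertices of the cliques and edges named in $\Omega$. It has at most $(q+2)|\Omega|\le m$ vertices. Suppose $H_\Omega$ is $\Delta$-degenerate, and fix an ordering that shows this.

Let $E_I$ be the set of edges $e$ for which $\Omega$ contains a matched tuple for $(I,e)$. We claim that

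$$
\sum_I|E_I|\le|\Omega|\,(q\chi)^D. \tag{3}
$$

Split each clique $\lambda$ named in $\Omega$ into its first $q/2$ and last $q/2$ vertices. Call the last vertex of the first half its *pivot*. Let $B(\lambda)$ be the set of indices $j$ for which at least one of the following holds:

- $Q_j$ contains none of the colors of the first half of $\lambda$.
- For some vertex $u$ in the first half of $\lambda$, at least $q/2$ elements of $Q_j$ are colors of later neighbors of $u$ in $H_\Omega$.

By (i) and (ii), $|B(\lambda)|\le\chi+q\chi/2\le q\chi$.

Take a matched tuple in $\Omega$ for $(I,e)$, and let $\lambda$ be a clique in it with the earliest pivot. We show that $I\subseteq B(\lambda)$.

Let $j\in I$, and suppose the first condition fails. Then $Q_j$ contains the color of some $u$ in the first half of $\lambda$. By agreement, $u\in\lambda_j$. Also, $u$ comes no later than the pivot of $\lambda$, and hence no later than the pivot of $\lambda_j$. The last $q/2$ vertices of $\lambda_j$ are therefore later neighbors of $u$, so the second condition holds.

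Charge $(I,e)$ to the feature of the tuple that names $\lambda$. This feature determines $e$ and leaves at most $(q\chi)^D$ choices for $I$. This proves (3).

The average of $|E_I|$ over tasks is thus at most

$$\frac{s^{D-\zeta}\kappa\log^DN}{\binom{s_0}D}=O\big(\kappa\,s_0^{-\zeta}\log^{6D}N\big)=o(\kappa).$$

By Markov's inequality and Lemma B.4(a), $E_I$ is blind for all but an $o(1)$ fraction of the tasks.

**Those tasks are not served.** Fix such a task and put $\rho=\rho_{E_I}$. By Lemma B.2(b), it suffices to show that $\mathbb E[\rho\mathbb 1_A]=0$ for every cell $A$ on $\Omega$. Let $J$ be the set of nonzero features that define $A$, so $|J|\le D$.

If $J$ is a matched tuple for $(I,e)$, then $e\in E_I$. The event $A$ depends only on $X_e$ and the independent signs, so the expectation is zero.

Suppose $J$ is not a matched tuple. We claim that some of the signs $\sigma$ can be negated so that, within $J$, exactly the masks of the carriers change sign. By linear algebra over $\mathbb F_2$, this is possible unless some $J'\subseteq J$ has an odd number of carriers and contains every sign an even number of times.

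Suppose such a $J'$ exists, and let $n_i$ count its features with first index $i$. Counting the signs attached to the pair $\{i,j\}$ shows that $n_i+n_j$ is even. Since $n_{\min I}$ is odd, all $D$ counts are odd. As $|J'|\le D$, each count equals 1. The signs can then cancel only if the features name the same edge and their cliques agree pairwise. So $J=J'$ is a matched tuple, a contradiction.

Now negate the chosen signs together with $Y$ and $g$. This preserves the distribution and leaves every feature in $J$ unchanged, but it negates $\rho$. Hence $\mathbb E[\rho\mathbb 1_A]=0$.

**The test.** Run the supposed algorithm. Accept if $|\Omega|\le s^{D-\zeta}\kappa$ and $H_\Omega$ is not $\Delta$-degenerate. This takes time $N^{o(\log N)}$.

Without a planted clique, Lemma B.3 shows that we accept with probability $o(1)$. With one, the promise holds with probability $0.98-o(1)$, and a successful output cannot have $H_\Omega$ $\Delta$-degenerate. We then accept with probability at least $0.73-o(1)$, which contradicts the hypothesis. ∎

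### B.6 Proof of Theorem 4.3

A Label Cover instance is a regular bipartite graph with a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge $uv$. An assignment of symbols to vertices satisfies the edge if $\pi_{uv}$ maps the symbol of $u$ to the symbol of $v$.

We use the following result (Arora et al., 1998; Raz, 1998; Feige, 1998). For every $\omega>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which no assignment satisfies more than an $\omega$ fraction of the edges.

The usual instances are biregular. To make them regular, replace each vertex by as many copies as the other side has vertices, and each edge by all edges between the copies. This preserves the optimal fraction. We take $\omega=\kappa^{-2}$.

Create a feature for each pair of a vertex and a symbol, and a task for each edge. In task $uv$, draw $g\sim\mathcal N(0,I_\Sigma)$ and set

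$$X_{u,\lambda}=\gamma Y+g_{\pi_{uv}(\lambda)},\qquad X_{v,\lambda}=\gamma Y-g_\lambda\qquad(\lambda\in\Sigma).$$

All other features are zero. Let $s$ be the number of vertices. A satisfying assignment gives $Y=(X_{u,\lambda_u}+X_{v,\lambda_v})/(2\gamma)$ in every task. By Lemma B.2(a), it yields a feasible set of size $s$ with probability $1-o(1)$.

Run the supposed algorithm, and let $\Omega_u$ be the set of symbols it selects at $u$. Put $\Lambda=1/(100\gamma^2)=\kappa/921600$. Call an edge $uv$ *small* if $|\Omega_u|+|\Omega_v|\le\Lambda$, and *covered* if $\pi_{uv}(\Omega_u)$ meets $\Omega_v$. Accept if at least 30% of the edges are both small and covered.

If we accept, choosing a uniform symbol from each nonempty $\Omega_u$ satisfies at least a $0.3/\Lambda^2>\omega$ fraction of the edges in expectation. So we never accept an instance of the second kind.

Now suppose the instance is satisfiable and the algorithm succeeds. By regularity, the average of $|\Omega_u|+|\Omega_v|$ over edges is $2|\Omega|/s\le2c\kappa$. Fewer than 20% of the edges therefore fail to be small.

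Consider an edge that is small but not covered. Let $\theta$ equal $1$ on $\pi_{uv}(\Omega_u)$, equal $-1$ on $\Omega_v$, and vanish elsewhere. Then $\|\theta\|_2^2\le\Lambda$, so the selected base variables of this task are blind. By Lemma B.2(b), the task is not served.

Since half of the tasks are served, at least 30% of the edges are small and covered. We thus accept satisfiable instances with probability at least $3/4-o(1)$, and $\mathrm{NP}=\mathrm{RP}$. ∎
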